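\documentclass[11pt,a4paper]{amsart}
\usepackage[textwidth=160mm,textheight=240mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amssymb,stmaryrd,tikz-cd}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\thepart}{\Roman{part}}

\newcommand{\heading}[1]{\par\medskip\noindent\textbf{#1}\par\nopagebreak\smallskip}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\kw}[1]{\mathbf{#1}}
\newcommand{\Let}[2]{\kw{let}\ #1=#2\ \kw{in}\ }
\newcommand{\Case}[1]{\kw{case}\ #1\ \kw{of}\ }
\newcommand{\id}{\mathrm{id}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\iter}{\operatorname{it}}
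\newcommand{\op}{\mathsf{op}}
\newcommand{\Con}{\mathbf{Con}}
\newcommand{\Man}{\mathbf{Man}}
\newcommand{\Syn}{\mathbf{Syn}}
\newcommand{\Tar}{\mathbf{Tar}}
\newcommand{\Der}{\mathfrak{D}}
\newcommand{\Chad}{\overleftarrow{\mathbb{D}}}
\newcommand{\Mac}{\mathsf{D}}

\title{Correctness of iterative CHAD by unfolding once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Iterative CHAD, due to Lucatelli Nunes, Plotkin and V\'ak\'ar, is a reverse-mode automatic differentiation transformation for a first-order call-by-value language with tuples, variants and loops. Its correctness theorem assumes that the primitive operations are differentiable on open domains and come with correct derivative programs. It concludes that a transformed program terminates exactly where the original does, and returns the original result together with the transposed derivative. We give a short proof of this theorem under the same assumptions, both in its categorical form and for the generated code.

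Loops are handled by one observation. Once the forward computation of a loop is fixed, the equation that unfolds the loop once has exactly one solution for the backward maps. The fold in the transformed program is this solution, and by the chain rule so is the true derivative. The argument needs no domain-theoretic enrichment and no theory of initial algebras.
\end{abstract}

\maketitle

\section*{Introduction}

Numerical programs often contain loops whose length depends on the input, and their users need derivatives of the results. Combinatory Homomorphic Automatic Differentiation (CHAD) \cite{VS,LV} performs reverse-mode differentiation by translating a program one construct at a time. Lucatelli Nunes, Plotkin and V\'ak\'ar \cite{LPV} extended it to such loops. Their main result, the correctness theorem \cite[Theorem~7.9 and Corollary~7.10]{LPV}, comes at the end of a general theory of iteration in indexed categories. We prove it without that theory.

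\heading{From CHAD to loops}
Let $f$ be a partial map that is differentiable on its open domain. Its \emph{coderivative} $\partial_af$ is the transpose of its derivative at $a$, and carries cotangents at $f(a)$ to cotangents at $a$. CHAD turns a program for $f$ into one that should return the \emph{primal} $f(a)$ and the \emph{backward map} $\partial_af$. For programs without loops, correctness amounts to the chain rule.

A loop has a body $f:A\rightharpoonup B\sqcup A$, which either stops with a result in $B$ or continues with a state in $A$. Its translation runs the loop, and uses a \emph{fold} to pass a cotangent back through the steps. The problem is to show that this fold computes the coderivative of the loop. The proof in \cite{LPV} constructs two iteration operators. One comes from parameterized initial algebras and interprets the fold. The other comes from suprema of $\omega$-chains, and differentiation preserves it by continuity. A theory of enriched indexed categories then shows that they coincide.

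\heading{The unfolding principle}
The function $u$ computed by the loop satisfies $u=[\id,u]\circ f$. Differentiating this equation shows that the maps $k_a=\partial_au$ satisfy
\[
k_a=\partial_af\quad\text{if the body stops at }a,\qquad
k_a=\partial_af\circ k_{a'}\quad\text{if it continues from $a$ to }a'.
\]
On the domain of $u$, the state $a'$ is one step closer to termination than $a$. The equations therefore have only one solution. They are also the equations that define the fold, so the fold is the coderivative.

For example, let the body return $x$ when $x>2$ and continue with $x^2$ when $x<2$. The equations give $k_x=1$ in the first case and $k_x=2x\,k_{x^2}$ in the second. Near $x=1.2$ the loop computes $x^4$, and indeed $k_x=2x\cdot2x^2=4x^3$.

\heading{Contributions}
We keep the languages, transformation and hypotheses of \cite{LPV}. In particular, primitives are differentiable on open domains and their derivative programs are correct. In this setting:
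\begin{itemize}
\item we show that differentiation preserves iteration, using only the chain rule and the uniqueness just described (Lemma~\ref{lem:unique} and Theorem~\ref{thm:loop});
\item we deduce the correctness theorem as a commuting square of iterative Freyd category morphisms (Theorem~\ref{thm:main}), and then for the generated code (Corollary~\ref{cor:macro}).
\end{itemize}
The two short proofs in the first item take the place of the enrichment and initial-algebra arguments in Sections~3 and~4 of \cite{LPV}. The rest of this paper recalls definitions and checks the structure other than loops. We take definitions from \cite{LPV}, but use none of its results. We do not reprove its theorems about arbitrary indexed categories, which correctness does not need.

\heading{Conventions and outline}
Injections are written $\iota_i$ and cotuples $[f,g]$. A tuple $\langle f_1,\dots,f_n\rangle$ of partial maps is defined where all its components are. Manifolds may have components of different finite dimensions. As in \cite{LPV}, canonical isomorphisms are treated as identities. Thus products may be regrouped, a product of zero spaces is $0$, the cotangent space of a product is the product of the cotangent spaces, and the cotangent space of a disjoint union at a point is that of the summand containing it.

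Part~\ref{part:one} recalls the semantics without loops. Part~\ref{part:two} contains the new argument. Part~\ref{part:three} presents the languages and proves correctness, and ends with related work.

\part{CHAD without loops revisited}\label{part:one}

We first describe the setting in which a function and its backward maps form a single morphism. This material is standard \cite{LV,LPV}.

\section{Containers and derivatives: concrete semantics}

\subsection{Freyd categories}
Call-by-value languages separate values from computations, which may fail to return. The following structure records this separation \cite{LPT,Staton}.

\begin{definition}
A \emph{Freyd category} consists of a distributive category $\mathcal V$ of \emph{values}, a category $\mathcal C$ of \emph{computations} with finite coproducts, an identity-on-objects functor $j:\mathcal V\to\mathcal C$ that strictly preserves finite coproducts, and an action $\otimes:\mathcal V\times\mathcal C\to\mathcal C$ of $(\mathcal V,\times,1)$. The action satisfies $f\otimes jg=j(f\times g)$, takes its unit and associativity isomorphisms from $\mathcal V$, and preserves finite coproducts in its second argument.

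It is \emph{iterative} when it also has operations $\iter:\mathcal C(A,B\sqcup A)\to\mathcal C(A,B)$, on which no equations are imposed. A \emph{morphism} of (iterative) Freyd categories is a pair of functors, on values and on computations, that strictly preserves all this structure.
\end{definition}

The basic example has sets as objects, total functions as values, partial functions as computations, and $f\otimes g=f\times g$.

\subsection{Containers}
A \emph{container} $(A,X)$ is a set $A$ with a real vector space $X(a)$ for each $a\in A$. A computation $(f,f'):(A,X)\to(B,Y)$ is a partial function $f$, its \emph{primal}, with linear maps
\[
f'_a:Y(f(a))\to X(a)\qquad(a\in\dom f).
\]
It is a value when $f$ is total. Let $f^*Y$ be the family equal to $Y(f(a))$ on $\dom f$ and to $0$ elsewhere. There is only one linear map out of $0$, so $f'$ is equivalently a map of families $f^*Y\to X$.

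The composite $(g,g')\circ(f,f')$ has primal $g\circ f$ and backward maps $f'_a\circ g'_{f(a)}$. Coproducts are disjoint unions $(A\sqcup B,[X,Y])$. The product of $(A,X)$ and $(B,Y)$ has fibre $X(a)\times Y(b)$ at $(a,b)$. The action $(f,f')\otimes(g,g')$ has primal $f\times g$ and backward maps $f'_a\times g'_c$.

These data form a Freyd category $\Con$. Indeed, each law holds for the primals because it holds for partial functions. At a point of the common domain, it then reduces to a law for composites and direct sums of linear maps.

\subsection{The derivative as a structure-preserving functor}
A \emph{partial differentiable map} between manifolds is a partial function that has an open domain and is differentiable there. Such maps are closed under composites, tuples and cotuples. They therefore inherit the Freyd structure of partial functions, with the total maps as values. We call this Freyd category $\Man$. We need three facts from calculus.
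\begin{itemize}
\item[(C1)] $\partial_a\id=\id$ and $\partial_a(g\circ f)=\partial_af\circ\partial_{f(a)}g$.
\item[(C2)] $\partial_a\langle f_1,\dots,f_n\rangle(v_1,\dots,v_n)=\sum_i\partial_af_i(v_i)$, and the coderivative of a projection is the corresponding coprojection.
\item[(C3)] Differentiability and coderivatives are local. Summands of a disjoint union are open, and their inclusions have identity coderivatives.
\end{itemize}

\begin{lemma}\label{lem:derivative}
The assignments $\Der M=(M,(T^*_aM)_a)$ and $\Der f=(f,(\partial_af)_a)$ define a Freyd category morphism $\Der:\Man\to\Con$.
\end{lemma}
\begin{proof}
It is a functor on values and on computations by (C1). It preserves coproducts by (C3). It preserves products by (C2). Finally, (C1) and (C2) give $\partial_{(a,c)}(f\times g)=\partial_af\times\partial_cg$, so it preserves the action.
\end{proof}

\part{Iteration and unique solutions}\label{part:two}

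We now add loops to $\Con$ and $\Man$. The backward maps of a loop turn out to be determined by the structure that Lemma~\ref{lem:derivative} already preserves.

\section{Iteration via the unfolding equation}

\subsection{Loops of partial functions}
For a partial function $f:A\rightharpoonup B\sqcup A$, the loop $u=\iter f:A\rightharpoonup B$ is defined as usual. We have $u(a)=b$ when there are states $a=a_1,\dots,a_n$ with $f(a_i)=\iota_2a_{i+1}$ for $i<n$ and $f(a_n)=\iota_1b$. We call $|a|=n$ the \emph{run length} of $a$. If $a\in\dom u$ and $f(a)=\iota_2a'$, then $u(a')=u(a)$ and $|a'|=|a|-1$. Separating off the first step of a run gives the \emph{unfolding equation}
\begin{equation}\label{eq:unfold}
u=[\id,u]\circ f.
\end{equation}

\subsection{Loops of containers}

\begin{lemma}[Unique solution]\label{lem:unique}
Let $F=(f,f'):(A,X)\to(B,Y)\sqcup(A,X)$ be a computation in $\Con$. There is exactly one computation $G:(A,X)\to(B,Y)$ that has primal $\iter f$ and satisfies $G=[\id,G]\circ F$.
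\end{lemma}
\begin{proof}
Write $G=(u,k)$ with $u=\iter f$. The two sides of the equation have the same primal by \eqref{eq:unfold}. The equation therefore says precisely that, for every $a\in\dom u$,
\begin{equation}\label{eq:rec}
k_a=\begin{cases}
f'_a&\text{if }f(a)=\iota_1b,\\
f'_a\circ k_{a'}&\text{if }f(a)=\iota_2a'.
\end{cases}
\end{equation}
In the second case $u(a')=u(a)$ and $|a'|<|a|$. Hence \eqref{eq:rec} is a definition of $k_a:Y(u(a))\to X(a)$ by recursion on $|a|$, and has exactly one solution.
\end{proof}

It is essential to fix the primal. For the body $F=\iota_2$, which never stops, every $G$ satisfies the equation.

\begin{definition}\label{def:it}
We make $\Con$ an iterative Freyd category by taking $\iter F$ to be the solution in Lemma~\ref{lem:unique}.
\end{definition}

\subsection{The derivative preserves iteration}

\begin{theorem}\label{thm:loop}
If $f:A\rightharpoonup B\sqcup A$ is a partial differentiable map, then so is $\iter f$, and
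\[
\Der(\iter f)=\iter(\Der f).
\]
Thus $\Man$ is an iterative Freyd category and $\Der:\Man\to\Con$ is a morphism of iterative Freyd categories.
\end{theorem}
\begin{proof}
Put $u=\iter f$. Let $u_0$ be nowhere defined and let $u_{n+1}=[\id,u_n]\circ f$. By induction, $u_n$ is a partial differentiable map, and is the restriction of $u$ to the states of run length at most $n$. The open sets $\dom u_n$ cover $\dom u$, so $u$ is a partial differentiable map by (C3).

Now apply $\Der$ to \eqref{eq:unfold}. Lemma~\ref{lem:derivative} gives
\[
\Der u=[\id,\Der u]\circ\Der f.
\]
The primal of $\Der u$ is $\iter f$. Hence $\Der u=\iter(\Der f)$ by Lemma~\ref{lem:unique}.
\end{proof}

\begin{remark}[Agreement with the original definitions]\label{rem:agree}
Our operations are those of \cite{LPV}, although they are defined differently there. This can be read off from \eqref{eq:rec}.

First, iteration in $\Con$ is defined there as the union of the chain $G_0,G_1,\dots$, where $G_0$ is nowhere defined and $G_{n+1}=[\id,G_n]\circ F$. By induction and \eqref{eq:rec}, $G_n$ is the restriction of our $\iter F$ to the states of run length at most $n$. So the union is $\iter F$. In $\Man$, the corresponding chain is the chain $(u_n)$ above.

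Second, folds are interpreted there using the functor $H(Z)=f^*[Y,Z]$ on families over $A$. The family $U=u^*Y$ satisfies $H(U)=U$ by \eqref{eq:unfold}. The fold of $f':H(X)\to X$ is the algebra morphism $k:(U,\id)\to(X,f')$, that is, a solution of $k=f'\circ H(k)$. On $\dom u$ this equation is \eqref{eq:rec}, and elsewhere it is trivial because $U(a)=0$. So the fold is the backward component of $\iter F$.
\end{remark}

\part{Correctness of the transformation}\label{part:three}

It remains to connect these semantics with programs. We recall the two languages of \cite[Sections~5 and~6]{LPV}, and check that the interpretation of the target preserves the same structure as $\Der$.

\section{The call-by-value source language}\label{sec:source}

Types are built from array types $\kw{real}^n$ by finite products and finite sums. Each primitive $\op$ maps a product of array types to a sum of array types, and some primitives are designated as total. The terms are
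\begin{align*}
t,s::={}&x\mid\op(t_1,\dots,t_n)\mid\langle t_1,\dots,t_n\rangle\mid\kw{in}_i\,t\mid\Let{y}{t}s\\
&\mid\Case{t}\langle y_1,\dots,y_n\rangle\to s\mid\Case{t}\{\kw{in}_i\,y_i\to s_i\}_i\mid\kw{iterate}(x\to t),
\end{align*}
with the usual typing rules. A body $x:\sigma\vdash t:\tau\sqcup\sigma$ gives a loop $x:\sigma\vdash\kw{iterate}(x\to t):\tau$. A loop whose body has further parameters $\vec x$ abbreviates
\begin{equation}\label{eq:param}
\Let{z}{\langle\vec x,x\rangle}\kw{iterate}(z\to h).
\end{equation}
Here $h$ unpacks $z$ and runs the body, and on continuation packs $\vec x$ with the new state. Values are the terms with no loops and only total primitives.

Let $\Syn$ be the iterative Freyd category freely generated by the array types and the primitives, the total ones being values. Thus any well-typed assignment of these generators in an iterative Freyd category extends to a unique morphism out of $\Syn$. Terms denote morphisms of $\Syn$ in the standard call-by-value way \cite{LPT}. Variables are projections, $\Let{y}{t}s$ is $s\circ(\id\otimes t)\circ j\langle\id,\id\rangle$, subterms are sequenced from left to right, sum matches are cotuples, and loops are given by $\iter$.

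We assume that each primitive denotes a partial differentiable map $\sem{\op}$, which is total if $\op$ is designated as total. Together with $\sem{\kw{real}^n}=\mathbb R^n$, this determines the source semantics $\sem{-}:\Syn\to\Man$.

\section{The linear target language}\label{sec:target}

\subsection{Syntax and meaning}
The target extends the source with \emph{linear types} $X,Y$, which may depend on the ordinary (\emph{Cartesian}) variables, and \emph{linear terms} $\Gamma;v:X\vdash r:Y$. At an environment $\gamma$ for $\Gamma$, a Cartesian type denotes a set, and a Cartesian term returns an element of it or is undefined. A linear type denotes a vector space, and a linear term denotes a linear map. The source constructs keep their meaning as partial functions. The new constructs fall into four groups.

\smallskip\noindent\emph{Linear algebra.}
There are linear array types $\underline{\kw{real}}^n$ and finite products of linear types. Linear terms include $v$, composition $\Let{v}{r}r'$, tuples, projections $\kw{pr}_i$, zero, sums, and primitive linear operations. The Cartesian type $X\multimap Y$ denotes the set of linear maps. Abstractions $\lambda v.r$ are values of this type, and $w\bullet r$ applies such a value $w$. All these constructs have their usual meanings.

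\smallskip\noindent\emph{Reindexing.}
Given $\Gamma\vdash t:\tau$ and $\Gamma,x:\tau;v:X\vdash r:Y$, there are linear types $X\langle t/x\rangle$ and $Y\langle t/x\rangle$, and a linear term $\Let{x}{t}r$ from the first to the second. If $t$ returns $b$ at $\gamma$, they denote what $X$, $Y$ and $r$ denote at $(\gamma,b)$. Otherwise they denote zero spaces and the zero map. Linear types and terms may likewise be formed by case distinction on $t$. When $X$ does not involve $x$, there is a \emph{context comparison} $\kw{ctx}:X\langle t/x\rangle\to X$. It denotes the identity where $t$ returns and zero elsewhere.

\smallskip\noindent\emph{Dependent pairs.}
The Cartesian types $\Sigma p:\tau.\,\sigma$ denote dependent sums of sets. Matching a variable against a pair or an injection substitutes the pattern into the types that depend on it. From $\Gamma\vdash t:\tau$ and $\Gamma;v:Y\langle t/p\rangle\vdash r:X$ one may form the \emph{sequential pair}
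\[
\Gamma\vdash\langle t,\lambda v.r\rangle:\Sigma p:\tau.\,(Y\multimap X).
\]
It returns $(b,\sem{r}_\gamma)$ where $t$ returns $b$, and is undefined where $t$ is.

\smallskip\noindent\emph{Folds.}
Given $x:\sigma\vdash f:\tau\sqcup\sigma$ and
$x:\sigma;\,v:\Case{f}\{\kw{in}_1\,y\to Y\mid\kw{in}_2\,x\to X\}\vdash f':X$, there is a linear term
\[
x:\sigma;\,v:Y\langle\kw{iterate}(x\to f)/y\rangle\vdash\kw{fold}(f'):X.
\]
It denotes the backward component of $\iter(\sem f,\sem{f'})$; see Remark~\ref{rem:agree}. The form $\kw{fold}\ r\ \kw{with}\ v\to f'$ of \cite{LPV} denotes $\sem r$ followed by this map.

\smallskip
The equations of the language are the following. None concerns loops or folds.
\begin{itemize}
\item[(E1)] The call-by-value $\beta\eta$-equations hold, including those for dependent matching and for values of type $X\multimap Y$.
\item[(E2)] In each context, linear types and terms form a category with finite biproducts.
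\item[(E3)] Reindexing is a biproduct-preserving functor, depends strictly functorially on the computation, and is substitution when the computation is a value. Case distinction identifies linear types and terms over a finite sum with tuples of them over the summands.
\item[(E4)] The comparisons $\kw{ctx}$ are natural, and satisfy the coherence equations that make $\otimes$ in \eqref{eq:syntactic} below a Freyd action.
\end{itemize}

\subsection{Syntactic containers}
Write $f^*$ for reindexing along $f$. An object of $\Tar$ is a closed Cartesian type $A$ with a linear type $X$ over it. A computation $(A,X)\to(B,Y)$ is a Cartesian term $f:A\to B$ with a linear term $f':f^*Y\to X$, modulo the equations. Values are the corresponding pairs in which $f$ is a value. The structure is
\begin{equation}\label{eq:syntactic}
\begin{aligned}
(g,g')\circ(f,f')&=(g\circ f,\ f'\circ f^*g'),\\
(A,X)\sqcup(B,Y)&=(A\sqcup B,\ [X,Y]),\\
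(A,X)\times(B,Y)&=(A\times B,\ \pi_1^*X\times\pi_2^*Y),\\
(f,f')\otimes(g,g')&=(f\otimes g,\ (\pi_1^*f'\circ\kw{ctx})\times\pi_2^*g'),\\
\iter(f,f')&=(\kw{iterate}(x\to f),\ \kw{fold}(f')).
\end{aligned}
\end{equation}

\begin{proposition}\label{prop:target}
These data make $\Tar$ an iterative Freyd category, and the meaning of target terms defines a morphism $\sem{-}:\Tar\to\Con$.
\end{proposition}
\begin{proof}
The primal components obey the Freyd laws by (E1). The category laws for pairs follow from (E2) and (E3). By (E3), a linear term over a sum is a tuple of linear terms over the summands, which gives coproducts of both values and computations. By (E2), a linear term out of $h_1^*X_1\times h_2^*X_2$ is a pair of linear terms, which gives products of values; the terminal object is $(1,0)$. The distributivity map has an invertible primal, and its linear component is the identity on each summand, so it is invertible. The action laws are (E4), and iteration has no laws to check.

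Next, the meanings respect the equations. They commute with substitution of values by the usual induction. The equations (E1) and (E2) are then laws of partial functions, dependent sums of sets and linear maps. For (E3) and (E4), fix an environment. Suppose that the computations along which the equation reindexes all return. Then reindexing is evaluation at the returned values, case distinction selects a branch, and $\kw{ctx}$ is the identity, so the two sides agree. If one of these computations does not return, both sides are the zero space or the map out of it.

Finally, read at a point where the primal is defined, the first four lines of \eqref{eq:syntactic} are the definitions of the operations of $\Con$. The last line denotes iteration in $\Con$, by the meaning of $\kw{fold}$.
\end{proof}

\section{The transformation and its correctness}

\subsection{The categorical transformation}
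For each primitive $\op$, a linear term $D\op$ is chosen, from the cotangent type at the result of $\op$ to the cotangent type of its arguments. We say that these terms are \emph{correct} if
\begin{equation}\label{eq:prim}
\sem{D\op}_a=\partial_a\sem{\op}\qquad\text{for every $\op$ and every }a\in\dom\sem{\op}.
\end{equation}
Iterative CHAD is the morphism $\Chad:\Syn\to\Tar$ determined by
\[
\Chad(\kw{real}^n)=(\kw{real}^n,\underline{\kw{real}}^n),\qquad\Chad(\op)=(\op,D\op).
\]

\begin{theorem}[Correctness of iterative CHAD]\label{thm:main}
Suppose that the primitives denote partial differentiable maps as in Section~\ref{sec:source}, and that the terms $D\op$ are correct. Then the following square of iterative Freyd category morphisms commutes.
\[
\begin{tikzcd}[column sep=large]
\Syn\arrow[r,"\Chad"]\arrow[d,"\sem{-}"']&\Tar\arrow[d,"\sem{-}"]\\
\Man\arrow[r,"\Der"']&\Con
\end{tikzcd}
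\]
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:loop} and Proposition~\ref{prop:target}, both composites are iterative Freyd category morphisms. Both send $\kw{real}^n$ to the constant family $\mathbb R^n$ over $\mathbb R^n$. By \eqref{eq:prim}, both send $\op$ to $\Der\sem{\op}$. For total primitives this is also an equality of values, since the values of $\Con$ are its total computations. As $\Syn$ is freely generated, the composites are equal.
\end{proof}

\subsection{The paired code transformation}
The generated code returns the primal and the backward map together. Write $\Chad(\tau)=(\tau,\underline\tau)$, where the linear type $\underline\tau$ depends on a variable $p:\tau$. By \eqref{eq:syntactic}, it is a product at product types and a case distinction on $p$ at sum types. It denotes the cotangent space at $p$. For a context $\Gamma=x_1:\tau_1,\dots,x_n:\tau_n$, let $\underline\Gamma$ be the product of the types $\underline{\tau_i}[x_i/p]$.

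We recall the macro $\Mac$ of \cite[Section~7.4]{LPV}, with three abbreviations:
\begin{align*}
\kw{bind}\ \vec t\ \kw{in}\ e&:=\Let{\langle y_1,y_1'\rangle}{\Mac[t_1]}\cdots\Let{\langle y_n,y_n'\rangle}{\Mac[t_n]}e,\\
S&:=y_1'\bullet\kw{pr}_1v+\dots+y_n'\bullet\kw{pr}_nv,\\
K[s]&:=\Let{\langle z,z'\rangle}{\Mac[s]}\langle z,\ \lambda v.\,\Let{v}{z'\bullet v}\kw{pr}_1v+y'\bullet\kw{pr}_2v\rangle.
\end{align*}
In $K[s]$, the term $s$ has an extended context. Its cotangents are grouped into those of $\Gamma$ and those of the new variables. The clauses are
\begin{align*}
\Mac[x_i]&=\langle x_i,\ \lambda v.\langle0,\dots,v,\dots,0\rangle\rangle\qquad(v\text{ in position }i),\\
\Mac[\langle\vec t\,\rangle]&=\kw{bind}\ \vec t\ \kw{in}\ \langle\langle\vec y\,\rangle,\ \lambda v.S\rangle,\\
\Mac[\op(\vec t\,)]&=\kw{bind}\ \vec t\ \kw{in}\ \langle\op(\vec y\,),\ \lambda v.\,\Let{v}{D\op(\vec y\,)(v)}S\rangle,\\
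\Mac[\kw{in}_i\,t]&=\Let{\langle y,y'\rangle}{\Mac[t]}\langle\kw{in}_i\,y,\ y'\rangle,\\
\Mac[\Let{y}{t}s]&=\Let{\langle y,y'\rangle}{\Mac[t]}K[s],\\
\Mac[\Case{t}\langle\vec y\,\rangle\to s]&=\Let{\langle y,y'\rangle}{\Mac[t]}\Case{y}\langle\vec y\,\rangle\to K[s],\\
\Mac[\Case{t}\{\kw{in}_i\,y_i\to s_i\}_i]&=\Let{\langle y,y'\rangle}{\Mac[t]}\Case{y}\{\kw{in}_i\,y_i\to K[s_i]\}_i,\\
\Mac[\kw{iterate}(x\to t)]&=\langle\kw{iterate}(x\to f),\ \lambda v.\kw{fold}(f')\rangle,\quad\text{where }(f,f')=\Chad(t).
\end{align*}
The loop \eqref{eq:param} with parameters is sent to $\Let{z}{\langle\vec x,x\rangle}\Mac[\kw{iterate}(z\to h)]$.

\begin{corollary}\label{cor:macro}
Under the hypotheses of Theorem~\ref{thm:main}, let $\Gamma\vdash t:\tau$ be a source term. Then $\Gamma\vdash\Mac[t]:\Sigma p:\tau.\,(\underline\tau\multimap\underline\Gamma)$. This term returns at $\gamma$ if and only if $t$ does, and in that case
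\[
\sem{\Mac[t]}(\gamma)=\bigl(\sem t(\gamma),\ \partial_\gamma\sem t\bigr).
\]
\end{corollary}
\begin{proof}
We use induction on $t$.

A loop needs no induction hypothesis. By \eqref{eq:syntactic}, its clause is the sequential pair of the two components of $\Chad(\kw{iterate}(x\to t))$. The claim is therefore an instance of Theorem~\ref{thm:main}. This also covers loops with parameters, since tupling the variables is the identity under our identification of contexts with products.

For the other clauses, consider typing first. The clause for a primitive ends in a sequential pair, and the rest end in pairs of values. The injection clause is well typed because $\underline{\tau_1\sqcup\dots\sqcup\tau_n}$ at $\kw{in}_i\,y$ is $\underline{\tau_i}$ at $y$. In $K[s]$, matching on $y$ has specialized the source of $y'$ to the cotangent type of the new variables, which is the type of $\kw{pr}_2v$.

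Each of these clauses runs the transforms of exactly those subterms that the source term runs, in the same environments. It then forms the same result, and pairs it with a backward map, which cannot fail. By induction, the domains and the primals therefore agree. It remains to compare backward maps at a point $\gamma$ of the domain.

For variables and tuples, the clauses are the formulas (C2). The clause for a primitive follows from the tuple formula, (C1) and \eqref{eq:prim}. The clause for an injection follows from (C1) and (C3).

The three binding clauses can be treated together. Let $g$ be the meaning of the continuation, $s$ or $s_i$, that is selected at $\gamma$. Let $e$ be the meaning of the bound term $t$. For a sum match, restrict $e$ to the open set on which it selects the same summand, and remove the tag; by (C3), this does not change $\partial_\gamma e$. Near $\gamma$, the whole term denotes $g\circ\langle\id,e\rangle$. By (C1) and (C2), its coderivative is
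\[
v\longmapsto w_1+\partial_\gamma e(w_2),\qquad\text{where }(w_1,w_2)=\partial_{(\gamma,e(\gamma))}g\,(v).
\]
By induction, $y'$ denotes $\partial_\gamma e$ and $z'$ denotes $\partial_{(\gamma,e(\gamma))}g$. So this is the backward map returned by $K$.
\end{proof}

\section{Discussion and related work}

The languages, the transformation and the correctness statement are those of Lucatelli Nunes, Plotkin and V\'ak\'ar \cite{LPV}. So is the final appeal to the freeness of $\Syn$, which follows the earlier work on CHAD \cite{VS,LV} and Elliott's view of differentiation as a structure-preserving map \cite{Elliott}. The induction in Corollary~\ref{cor:macro} parallels \cite[Lemma~7.8]{LPV}, but compares the clauses directly with calculus.

The closest precedent for Lemma~\ref{lem:unique} is also in \cite{LPV}. The proof of Theorem~4.13 there computes folds along finite runs, and Theorem~4.20 there derives from initiality a general uniqueness statement for fibred iterations. That uniqueness is used to identify folds with an $\omega$-chain iteration, and a separate continuity argument connects the latter with derivatives. Our contribution is to apply uniqueness to the derivative itself. The intermediate iteration, and the enriched theory needed to construct and compare it, can then be dropped. Their general theory retains its separate purpose of describing iteration in other dependently typed models.

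The ingredients of this shortcut are classical. Lemma~\ref{lem:unique} is an instance of well-founded recursion, whose categorical form goes back to Osius and Taylor; see \cite{AMM}. Unique solutions of unfolding equations are the basis of Elgot's iterative theories \cite{Elgot}. Differentiating a fixed-point equation is also the starting point of adjoint methods for convergent numerical iterations \cite{Christianson}. There the equation describes the limiting value, whereas here it describes the function computed by a terminating loop.

The use of open domains for conditionals and recursion comes from Abadi and Plotkin \cite{AP}, who prove trace-based reverse differentiation correct. Cruttwell, Gallagher and Pronk \cite{CGP} interpret while-loops as joins of finite unrollings and show that reverse differentiation preserves joins. Their loop transformation transposes a forward derivative. The correctness of dual-numbers transformations with iteration and recursion is proved by logical relations in \cite{Vakar,LVML}. These works concern different transformations, and cover general recursion, which we do not treat. Our argument relies on the loop body returning its next state explicitly, so that each backward map is determined by one at a smaller run length.

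\begin{thebibliography}{99}

\bibitem{AP} M.~Abadi and G.~D. Plotkin, \emph{A simple differentiable programming language}, Proc. ACM Program. Lang. \textbf{4} (POPL), 2020. arXiv:1911.04523.

\bibitem{AMM} J.~Ad\'amek, S.~Milius and L.~S. Moss, \emph{On well-founded and recursive coalgebras}, arXiv:1910.09401.

\bibitem{Christianson} B.~Christianson, \emph{Reverse accumulation and attractive fixed points}, Optim. Methods Softw. \textbf{3} (1994), 311--326.

\bibitem{CGP} G.~Cruttwell, J.~Gallagher and D.~Pronk, \emph{Categorical semantics of a simple differential programming language}, arXiv:2101.10491.

\bibitem{Elgot} C.~C. Elgot, \emph{Monadic computation and iterative algebraic theories}, Logic Colloquium '73, North-Holland, 1975, 175--230.

\bibitem{Elliott} C.~Elliott, \emph{The simple essence of automatic differentiation}, Proc. ACM Program. Lang. \textbf{2} (ICFP), 2018.

\bibitem{LPT} P.~B. Levy, J.~Power and H.~Thielecke, \emph{Modelling environments in call-by-value programming languages}, Inform. and Comput. \textbf{185} (2003), 182--210.

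\bibitem{LPV} F.~Lucatelli Nunes, G.~Plotkin and M.~V\'ak\'ar, \emph{Unraveling the iterative CHAD}, arXiv:2505.15002. Numbering follows the version in three parts and eight sections.

\bibitem{LVML} F.~Lucatelli Nunes and M.~V\'ak\'ar, \emph{Automatic differentiation for ML-family languages: correctness via logical relations}, arXiv:2210.07724.

\bibitem{LV} F.~Lucatelli Nunes and M.~V\'ak\'ar, \emph{CHAD for expressive total languages}, Math. Structures Comput. Sci. \textbf{33} (2023).

\bibitem{Staton} S.~Staton, \emph{Freyd categories are enriched Lawvere theories}, Electron. Notes Theor. Comput. Sci. \textbf{303} (2014), 197--206.

\bibitem{Vakar} M.~V\'ak\'ar, \emph{Denotational correctness of forward-mode automatic differentiation for iteration and recursion}, arXiv:2007.05282.

\bibitem{VS} M.~V\'ak\'ar and T.~Smeding, \emph{CHAD: Combinatory Homomorphic Automatic Differentiation}, ACM Trans. Program. Lang. Syst. \textbf{44}(3), 2022.

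\end{thebibliography}

\end{document}
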